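\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zp}{Z^\pi}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{A short proof of efficiency and asymptotic linearity\\ for one-step estimators in mediation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Williams, Rudolph and D\'iaz reduced six families of mediation effects to two statistical functionals. Their main theorems give von Mises expansions and efficiency bounds for these functionals, and show that cross-fitted one-step estimators attain the bounds. We give a short, self-contained proof. Each functional is the mean of the last state of a Markov chain, and the weights in its gradient are the density ratios of the states. The expansion then follows by summing increments along the chain. The efficiency bound follows from an exact formula for the difference between two values of the functional. We use no representation theorem, and we differentiate neither a nuisance parameter nor a remainder.
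\end{abstract}

\section{Introduction}

\subsection{Prior literature}

Mediation analysis asks how much of the effect of an exposure is transmitted by intermediate variables. \citet{liu2024} showed that natural, decision theoretic, organic, randomized interventional, recanting twin and separable effects are all identified by contrasts of two nested regression functionals, $\psi^N$ and $\psi^R$. Their Theorem~1 gives the von Mises expansions and non-parametric efficiency bounds. Their Theorem~2 deduces asymptotic linearity of the one-step estimators. The proof of the first theorem introduces a linear functional for each regression, applies the Riesz representation theorem, and verifies the seven representers by separate calculations. It then differentiates the expansion along a submodel. For the second theorem the reader is referred to standard techniques.

Several general theories bear on these results. Product remainders for longitudinal regressions appear in \citet{luedtke2017} and \citet{rotnitzky2017}. The closest work is \citet{cnss2022}, who obtain a mixed bias identity and asymptotic normality for nested functionals whose representers solve a recursive system of equations. \citet{balkus2026} derive the efficient influence function by recursively differentiating the regressions along point-mass contaminations. They also point out, as do \citet{hines2025}, that representers are often density ratios. \citet[\S3]{robins2008} pass from double robustness to the influence function for a class of one-stage functionals, and \citet{chen2026} give general conditions under which Neyman orthogonality implies pathwise differentiability.

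We also borrow from the study of Markov systems. Doubly robust scores weighted by the density ratio of each state are used by \citet{kallus2020} for policy evaluation. Their efficiency bound concerns a model in which the data are Markov trajectories, which is not the case here. Exact formulas for the difference in value of two chains, and their link to derivatives, are familiar from \citet{kakade2002} and \citet{cao2004}.

\subsection{Our contribution}

Our contribution is a simpler proof of known theorems. It treats $\psi^N$ and $\psi^R$ together and removes the two laborious steps of the earlier arguments.

The first is finding the weights. We run the identification formula forward as a sampling scheme, in the manner of the g-formula \citep{robins1986}, and read the weights from the densities of its states. There are no Riesz equations to solve or verify, and no intermediate functionals.

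The second is controlling the regressions along a submodel. Earlier arguments either differentiate them or must show that a remainder containing them has derivative zero. We use instead the identity
\begin{equation}\label{eq:secant}
\psi(\F)-\psi(\P)=\int\bar\varphi(\alpha_\F,\theta_\P)\,\dd(\F-\P),
\end{equation}
where $\bar\varphi$ is the uncentered gradient, evaluated at the weights of $\F$ and the regressions of $\P$. There is no remainder, and the regressions do not move. Only continuity of the weights is needed, and for density ratios this is immediate.

The step from the expansion to the estimator is the usual cross-fitting argument \citep{chernozhukov2018,kennedy2022}. We give it in full and claim no novelty for it.

We define the chain in \S\ref{sec:general}, state the theorems in \S\ref{sec:theory} and \S\ref{sec:estima}, and consider non-binary exposures in \S\ref{sec:mtp}. The proofs are in the appendix and use none of the results cited above.

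\section{General formulas for the two mediation functionals}\label{sec:general}

Let $X=(W,A,Z,\Zp,M,Y)\sim\P$ be a random vector of covariates $W$, a binary exposure $A$, intermediate confounders $Z$, mediators $M$, an outcome $Y$, and an auxiliary variable $\Zp$. \citet{liu2024} take $\Zp$ to satisfy
\begin{equation}\label{eq:Zp}
\Zp\mid(A,M,W)\ \sim\ Z\mid(A,W).
\end{equation}
Write $\P g=\E[g(X)]$ and $\|g\|^2=\P g^2$. Fix exposure values $a_1,\dots,a_4$. Each functional consists of $K$ regressions, the $k$th of which is fitted on a vector $H_k$ and evaluated at a vector $G_k$:
\begin{center}
\begin{tabular}{cllll}
\toprule
&\multicolumn{2}{c}{$\psi^N$ ($K=3$)}&\multicolumn{2}{c}{$\psi^R$ ($K=4$)}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$k$&$H_k$&$G_k$&$H_k$&$G_k$\\
\midrule
1&$(A,W)$&$(a_3,W)$&$(A,W)$&$(a_4,W)$\\
2&$(A,Z,W)$&$(a_2,Z,W)$&$(A,Z,W)$&$(a_3,Z,W)$\\
3&$(A,Z,M,W)$&$(a_1,Z,M,W)$&$(A,M,W)$&$(a_2,M,W)$\\
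4&&&$(A,Z,M,W)$&$(a_1,\Zp,M,W)$\\
\bottomrule
\end{tabular}
\end{center}
A statement without a superscript applies to both functionals. Put $G_{K+1}=Y$, and extend every list of functions $f=(f_1,\dots,f_K)$ by $f_{K+1}(y)=y$. The regressions $\theta=(\theta_1,\dots,\theta_K)$ and the parameter are
\begin{equation}\label{eq:theta}
\theta_k(h)=\E[\theta_{k+1}(G_{k+1})\mid H_k=h],\qquad \psi(\P)=\E[\theta_1(G_1)].
\end{equation}
We fix versions of all conditional laws, and set a conditional mean to zero where its integral diverges.

\begin{definition}[Chain and weights]\label{def:chain}
Let $S_1,\dots,S_{K+1}$ be the Markov chain with
\[
S_1\sim G_1,\qquad (S_{k+1}\mid S_k=h)\ \sim\ (G_{k+1}\mid H_k=h).
\]
For $k\le K$, the weight $\alpha_k$ is the density of the law of $S_k$ with respect to the law of $H_k$. The non-parametric model $\mathcal P$ consists of all $\P$ for which these densities exist and $\E|S_{K+1}|<\infty$.
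\end{definition}

The two requirements are positivity and absolute convergence of the integral defining $\psi$. By the Markov property, the recursion (\ref{eq:theta}) says that
\begin{equation}\label{eq:value}
\theta_k(S_k)=\E[S_{K+1}\mid S_k],\qquad \psi(\P)=\E[S_{K+1}].
\end{equation}
The next result shows that our weights are those of \citet{liu2024}, with the factors in each denominator multiplied together.

\begin{proposition}[Closed form of the weights]\label{prop:alpha}
Let $\P\in\mathcal P$ satisfy (\ref{eq:Zp}) and have conditional densities $p$. With $q(m\mid w)=\int p(m\mid a_3,z,w)\,\dd\P(z\mid a_4,w)$,
{\small
\begin{align*}
\alpha_1^N&=\frac{\one(a=a_3)}{p(a\mid w)},&
\alpha_1^R&=\frac{\one(a=a_4)}{p(a\mid w)},\\
\alpha_2^N&=\frac{\one(a=a_2)\,p(z\mid a_3,w)}{p(a,z\mid w)},&
\alpha_2^R&=\frac{\one(a=a_3)\,p(z\mid a_4,w)}{p(a,z\mid w)},\\
\alpha_3^N&=\frac{\one(a=a_1)\,p(z\mid a_3,w)\,p(m\mid a_2,z,w)}{p(a,z,m\mid w)},&
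\alpha_3^R&=\frac{\one(a=a_2)\,q(m\mid w)}{p(a,m\mid w)},\\
&&\alpha_4^R&=\frac{\one(a=a_1)\,q(m\mid w)\,p(z\mid a_2,w)}{p(a,z,m\mid w)}.
\end{align*}}
\end{proposition}

\section{Semi-parametric efficiency theory}\label{sec:theory}

For candidate weights $\beta=(\beta_1,\dots,\beta_K)$ and candidate regressions $f$, define
\[
r_k(f)=f_{k+1}(G_{k+1})-f_k(H_k),\qquad
\bar\varphi(\beta,f)=f_1(G_1)+\sum_{k=1}^K\beta_k(H_k)\,r_k(f).
\]
Both are functions of $X$, which we display only when needed. Call $(\beta,f)$ \emph{integrable} if each of the $K+1$ summands of $\bar\varphi(\beta,f)$ is. Let $\eta=\eta_\P=(\alpha,\theta)$ and $\varphi(\eta_\P)=\bar\varphi(\eta_\P)-\psi(\P)$. By Proposition~\ref{prop:alpha}, this is the function $\varphi^N$ or $\varphi^R$ of \citet{liu2024}, who write $b_k$ for $f_k(G_k)$. With $\tilde\theta_k(h)=\E[f_{k+1}(G_{k+1})\mid H_k=h]$, the second-order term is\footnote{This is the sign used in the appendix of \citet{liu2024}. The display preceding their Theorem~2 has the opposite sign, which makes no difference to their rate assumption.}
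\[
R_2\{(\beta,f),\eta\}=\sum_{k=1}^K\E\big[(\beta_k-\alpha_k)(H_k)\,(\tilde\theta_k-f_k)(H_k)\big].
\]

As usual \citep[\S25.3]{vdv1998}, the non-parametric efficiency bound is the supremum of the Cram\'er--Rao bounds
\[
\Big\{\frac{\dd}{\dd\epsilon}\psi(\P_\epsilon)\Big|_{\epsilon=0}\Big\}^2\Big/\P s^2
\]
over the submodels $\dd\P_\epsilon=(1+\epsilon s)\,\dd\P$ with $s\ne0$ bounded and $\P s=0$. These scores are dense among the square-integrable functions of mean zero. As in the original proof, the submodels are unrestricted, so they need not preserve (\ref{eq:Zp}).

\begin{theorem}[Von Mises expansion and efficiency bound]\label{theo:vonm}
Let $\psi$ be $\psi^N$ or $\psi^R$, and let $\P\in\mathcal P$.
\begin{enumerate}
\item[(i)] We have $\P\varphi(\eta_\P)=0$. Whenever $(\beta,f)$ and $(\alpha,f)$ are integrable under $\P$,
\begin{equation}\label{eq:bias}
\P\bar\varphi(\beta,f)-\psi(\P)=R_2\{(\beta,f),\eta_\P\}.
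\end{equation}
For $(\beta,f)=\eta_\F$ with $\F\in\mathcal P$, this is the expansion
\[
\psi(\F)-\psi(\P)=-\P\varphi(\eta_\F)+R_2(\eta_\F,\eta_\P).
\]
\item[(ii)] Along each submodel above, $\frac{\dd}{\dd\epsilon}\psi(\P_\epsilon)|_{\epsilon=0}=\P\{s\,\varphi(\eta_\P)\}$. The non-parametric efficiency bound is $\sigma^2=\var[\varphi(X;\eta_\P)]$.
\end{enumerate}
\end{theorem}

Neither the weights nor the outcome need be bounded. When $\sigma^2$ is finite, as it is under the assumptions of the next section, (ii) says that $\varphi$ is the canonical gradient.

\section{Estimators and their sampling distribution}\label{sec:estima}

Let $X_1,\dots,X_n$ be independent draws from $\P\in\mathcal P$. As in the original theorem, $\Zp_i$ is part of the observation $X_i$. Split the indices, independently of the data, into a fixed number of folds $\mathcal V_1,\dots,\mathcal V_J$, and let $j(i)$ be the fold containing $i$. Let $\hat\eta_j=(\hat\alpha_j,\hat\theta_j)$ be fitted on the observations outside $\mathcal V_j$. The one-step estimator is
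\[
\hat\psi=\frac1n\sum_{i=1}^n\bar\varphi(X_i;\hat\eta_{j(i)}).
\]
The following assumptions are made for all $j$ and $k$. Norms and $R_2$ are computed with the fitted functions held fixed.

\begin{assumption}[Bounded weights]\label{ass:bound}
There is a constant $C$ with $\alpha_k(H_k)\le C$ and $|\hat\alpha_{k,j}(H_k)|\le C$ almost surely.
\end{assumption}

\begin{assumption}[Mean-square consistency]\label{ass:cons}
The variables $Y$, $\theta_k(H_k)$ and $\theta_k(G_k)$ are square integrable, and
\[
\|(\hat\alpha_{k,j}-\alpha_k)(H_k)\|+\|(\hat\theta_{k,j}-\theta_k)(H_k)\|+\|(\hat\theta_{k,j}-\theta_k)(G_k)\|=o_\P(1).
\]
\end{assumption}

\begin{assumption}[Rate of the second-order term]\label{ass:rate}
$R_2(\hat\eta_j,\eta)=o_\P(n^{-1/2})$.
\end{assumption}

\begin{theorem}[Asymptotic linearity and normality]\label{theo:asym}
Let $\psi$ be $\psi^N$ or $\psi^R$. Under Assumptions \ref{ass:bound} and \ref{ass:cons},
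\[
\hat\psi-\psi=\frac1n\sum_{i=1}^n\big\{\varphi(X_i;\eta)+R_2(\hat\eta_{j(i)},\eta)\big\}+o_\P(n^{-1/2}).
\]
If Assumption~\ref{ass:rate} also holds, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2)$, where $\sigma^2$ is the efficiency bound.
\end{theorem}

\begin{remark}
Assumptions \ref{ass:bound} and \ref{ass:rate} are the two numbered assumptions of \citet{liu2024}. They require consistency in the text before and after their theorem, and Assumption~\ref{ass:cons} makes that requirement precise. Without consistency the statement is false. Take $W,Z,\Zp,M$ constant, $Y=1$, $A\sim\mathrm{Bernoulli}(1/2)$, all $a_k=1$, and $\hat\eta_j=(\alpha,0)$. Then $\alpha_k=2A$, $R_2=0$ and $\varphi=0$. Yet $\hat\psi=2n^{-1}\sum_iA_i$, so $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,1)$.
\end{remark}

\begin{remark}\label{rem:cons}
If the true weights are bounded for every choice of exposure values, then Assumption~\ref{ass:cons} reduces to $\E Y^2<\infty$ and ordinary $L^2(\P)$ consistency, that is, consistency at $H_k$. See Appendix~\ref{app:rem}.
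\end{remark}

\section{Extension to non-binary treatments}\label{sec:mtp}

The proofs of both theorems use only that $G_k$ and $H_k$ take values in the same space. They therefore apply unchanged when the constant exposure in each $G_k$ is replaced by a modified treatment policy $d(A,W)$, which gives the sequential regressions in \S5 of \citet{liu2024}. By (\ref{eq:pair}) below, the weights of Definition~\ref{def:chain} satisfy
\[
\E[\alpha_k(H_k)g(H_k)]=\E[g(S_k)]=\E[\alpha_{k-1}(H_{k-1})g(G_k)],\qquad\alpha_0=1.
\]
When square integrable, they are thus the representers targeted by the loss functions of that paper.

We do not claim the closed forms displayed in that section, because the recursion composes the policies. For example, let $W$ and $Z$ be constant and let every policy be $a\mapsto a+1$. Then $\alpha_2(a)=p(a-2)/p(a)$, whereas the displayed form gives $p(a-1)/p(a)$.

\section{Discussion}

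The proof rests on one fact: the mean of $\bar\varphi$ is $\psi$ if either the weights or the regressions are correct. Used at a single law, it gives the expansion. Used at two laws, with the weights of one and the regressions of the other, it gives (\ref{eq:secant}) and the efficiency bound. Like the original theorems, ours assume independent observations of $\Zp$. They do not cover the dependence created by constructing $\Zp$ from a permutation of the sample.

\appendix

\section{Auxiliary result}

\begin{lemma}\label{lm:main}
Let $\P\in\mathcal P$. Then $(\alpha,\theta)$ is integrable, and
\[
\textup{(a)}\quad\P\bar\varphi(\alpha,f)=\psi(\P),\qquad\qquad
\textup{(b)}\quad\P\bar\varphi(\beta,\theta)=\psi(\P),
\]
each whenever the pair appearing in it is integrable.
\end{lemma}

\begin{proof}
In the pairs $(S_k,S_{k+1})$ and $(H_k,G_{k+1})$, the first coordinates have density ratio $\alpha_k$, and the second coordinates have the same law given the first. Hence
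\begin{equation}\label{eq:pair}
\E[\alpha_k(H_k)\,g(H_k,G_{k+1})]=\E[g(S_k,S_{k+1})]
\end{equation}
whenever $g\ge0$ or either side converges absolutely. Each $\theta_k(S_k)$ is integrable by (\ref{eq:value}), so $(\alpha,\theta)$ is integrable. By (\ref{eq:pair}),
\[
\P\bar\varphi(\alpha,f)=\E\Big[f_1(S_1)+\sum_{k=1}^K\{f_{k+1}(S_{k+1})-f_k(S_k)\}\Big]=\E[S_{K+1}]=\psi(\P),
\]
which is (a). Part (b) holds because $\E[r_k(\theta)\mid H_k]=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:alpha}}

The chain draws $w$ from the law of $W$ and never changes it. For $\psi^N$ it then moves as
\[
(a_3,w)\xrightarrow{\ z\sim p(z\mid a_3,w)\ }(a_2,z,w)\xrightarrow{\ m\sim p(m\mid a_2,z,w)\ }(a_1,z,m,w).
\]
For $\psi^R$, using (\ref{eq:Zp}) at the last step, it moves as
{\small
\[
(a_4,w)\xrightarrow{z\sim p(z\mid a_4,w)}(a_3,z,w)\xrightarrow{m\sim p(m\mid a_3,z,w)}(a_2,m,w)\xrightarrow{z'\sim p(z'\mid a_2,w)}(a_1,z',m,w).
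\]}%
The numerators in the proposition are the densities of these states given $w$. The denominators are the densities of the $H_k$ given $w$.\qed

\section{Proof of Theorem~\ref{theo:vonm}}

(i) Lemma~\ref{lm:main}(a) with $f=\theta$ gives $\P\varphi(\eta)=0$. For general $f$ it gives
\[
\P\bar\varphi(\beta,f)-\psi(\P)=\P\{\bar\varphi(\beta,f)-\bar\varphi(\alpha,f)\}=\sum_{k=1}^K\E[(\beta_k-\alpha_k)(H_k)\,r_k(f)].
\]
Conditioning the $k$th term on $H_k$ yields (\ref{eq:bias}).

\medskip\noindent
(ii) Rescale so that $|s|\le1$, and for $|\epsilon|<1$ put $c=(1+|\epsilon|)/(1-|\epsilon|)$. Passing from $\P$ to $\P_\epsilon$ multiplies a marginal law by a conditional mean of $1+\epsilon s$, and a conditional law by a ratio of two such means. Either factor lies in $[c^{-1},c]$. The law of $S_k$ is composed of $k$ such laws, so it changes by a factor in $[c^{-k},c^k]$. Therefore $\P_\epsilon\in\mathcal P$, and its weights satisfy
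\begin{equation}\label{eq:sandwich}
|\alpha_{k,\epsilon}-\alpha_k|\le(c^{K+1}-1)\,\alpha_k.
\end{equation}
In particular, $(\alpha_\epsilon,\theta)$ is integrable under $\P$ and under $\P_\epsilon\le2\P$. Apply Lemma~\ref{lm:main}(a) at $\P_\epsilon$ and Lemma~\ref{lm:main}(b) at $\P$ to this one pair:
\[
\psi(\P_\epsilon)-\psi(\P)=(\P_\epsilon-\P)\,\bar\varphi(\alpha_\epsilon,\theta)=\epsilon\,\P\{s\,\bar\varphi(\alpha_\epsilon,\theta)\}.
\]
As $\epsilon\to0$ we have $c\to1$, so (\ref{eq:sandwich}) gives $\bar\varphi(\alpha_\epsilon,\theta)\to\bar\varphi(\alpha,\theta)$ in $L^1(\P)$. Since $\P s=0$, the derivative is $\P(s\varphi)$, where $\varphi=\varphi(\eta)$.

Finally, $\{\P(s\varphi)\}^2/\P s^2\le\P\varphi^2$ by Cauchy--Schwarz. Taking for $s$ the centered version of $\varphi\one(|\varphi|\le t)$ makes the ratio at least $\P\{\varphi^2\one(|\varphi|\le t)\}$ whenever the latter is positive. Letting $t\to\infty$ shows that the supremum is $\P\varphi^2=\sigma^2$.\qed

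\section{Proof of Theorem~\ref{theo:asym}}

Let $D_j=\bar\varphi(\hat\eta_j)-\bar\varphi(\eta)$. Dropping $j$ on the right,
\[
D_j=(\hat\theta_1-\theta_1)(G_1)+\sum_{k=1}^K\hat\alpha_k(H_k)\{r_k(\hat\theta)-r_k(\theta)\}+\sum_{k=1}^K(\hat\alpha_k-\alpha_k)(H_k)\,r_k(\theta).
\]
The first term and the first sum have norm $o_\P(1)$ by Assumptions \ref{ass:bound} and \ref{ass:cons}. For each $t>0$, the $k$th term of the last sum has norm at most
\[
t\,\|(\hat\alpha_k-\alpha_k)(H_k)\|+2C\,\|r_k(\theta)\one(|r_k(\theta)|>t)\|.
\]
Letting $n\to\infty$ and then $t\to\infty$ shows that $\|D_j\|=o_\P(1)$.

With probability tending to one the norms in Assumption~\ref{ass:cons} are finite. Then (\ref{eq:bias}) applies and gives $\P D_j=R_2(\hat\eta_j,\eta)$, so
\[
\hat\psi-\psi-\frac1n\sum_{i=1}^n\{\varphi(X_i;\eta)+R_2(\hat\eta_{j(i)},\eta)\}
=\frac1n\sum_{j=1}^J\sum_{i\in\mathcal V_j}\{D_j(X_i)-\P D_j\}.
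\]
Given the folds and $\hat\eta_j$, the $j$th inner sum has mean zero and variance at most $n\|D_j\|^2$. By Chebyshev's inequality, the conditional probability that it exceeds $\delta\sqrt n$ in absolute value is at most $\min(1,\|D_j\|^2/\delta^2)$. For each $\delta>0$ the expectation of this bound tends to zero. The right side is therefore $o_\P(n^{-1/2})$, which proves the first claim.

Assumptions \ref{ass:bound} and \ref{ass:cons} give $\sigma^2<\infty$. The second claim now follows from Assumption~\ref{ass:rate}, the central limit theorem and Theorem~\ref{theo:vonm}(ii).\qed

\section{Proof of Remark~\ref{rem:cons}}\label{app:rem}

Neither theorem depends on this remark. It suffices to show that $\|g(G_k)\|^2\le2C\|g(H_k)\|^2$ for every $g$. This transfers consistency from $H_k$ to $G_k$. With Jensen's inequality, it also carries square integrability from $Y$ down the recursion (\ref{eq:theta}).

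For $k=1$ the bound follows from $G_1\sim S_1$. For $k\ge2$, fix $a\in\{0,1\}$ and set the exposure values in $G_1,\dots,G_{k-1}$ equal to $a$. Given $W$, the state $S_{k-1}$ then has the law of $H_{k-1}$ given $(A=a,W)$. Thus $\alpha_{k-1}=\one(A=a)/p(a\mid W)\ge\one(A=a)$, and by (\ref{eq:pair}),
\[
\E[\one(A=a)\,g(G_k)^2]\le\E[g(S_k)^2]\le C\,\|g(H_k)\|^2.
\]
Summing over $a$ completes the proof.\qed

\end{document}
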